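\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sfat}{sfat}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\soa}{soa}
\DeclareMathOperator{\err}{err}
\newcommand{\Ndyn}{N_p^{\mathrm{dyn}}}

\title{A Short Proof of the Sharp Dynamic Haussler Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haussler's covering lemma (JCTA 1995) has a sharp online analogue, due to Shao and Tao (2026). It bounds the number of causal experts needed to approximate a class $\mathcal F\subseteq[0,1]^{\mathcal X}$ on all instance sequences at once. We give a short, self-contained proof. For all $1\le p<\infty$, $0<\varepsilon<1/2$, and $T\ge1$, we show that
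\[
  \Ndyn(\mathcal F,\varepsilon,T)\le\left(\frac{C}{\varepsilon^p}\right)^{\sfat_{\varepsilon/4}(\mathcal F)}
\]
with $C$ universal. This contains their upper bound, which is stated at scale $\varepsilon/32$. We also reprove the matching lower bound.

The main new step is a maximal inequality for learners that update only on randomly sampled rounds. It follows from a two-case induction, and it replaces the double sampling, master histories, and tolerant replays of the original proof. We keep the sampling pools and shared parents of Shao and Tao, but our experts answer binary questions and are allocated by a greedy rule.
\end{abstract}

\tableofcontents

\section{Introduction}

Why should boundedly many online predictors be able to track a whole function class, however long the input? When the input is known in advance, Haussler~\cite{Hau95} showed that $(C/\delta)^d$ vectors approximate a binary class of VC dimension $d$ to normalized Hamming error $\delta$. Online, each predictor must commit to a value before it sees the next instance, so the representatives can no longer be taken from a maximal packing.

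To state the problem, fix a horizon $T\ge1$ and an exponent $1\le p<\infty$. A \emph{causal expert} $g$ consists of maps $g_t:\mathcal X^t\to[0,1]$ for $t\in[T]=\{1,\dots,T\}$. For a nonempty class $\mathcal F\subseteq[0,1]^{\mathcal X}$, the \emph{global dynamic covering number} $\Ndyn(\mathcal F,\varepsilon,T)$ is the least size of a family $\mathcal G$ of causal experts such that
\[
  \forall x_{1:T}\in\mathcal X^T\ \ \forall f\in\mathcal F\ \ \exists g\in\mathcal G:\qquad
  \frac1T\sum_{t=1}^T|g_t(x_{1:t})-f(x_t)|^p\le\varepsilon^p .
\]

Rakhlin, Sridharan, and Tewari~\cite{RST15} asked for a bound independent of $T$ on the tree-dependent version of this quantity. The global question for binary classes was raised by Alon et al.~\cite{ABD21} and by Malliaris and Moran~\cite{MM24}. Shao and Tao~\cite{ST26} answered these questions with a sharp bound in terms of the sequential fat-shattering dimension. Their proof is long, largely because it must control all targets simultaneously against inputs that react to random choices. We show that a direct induction provides this control.

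\subsection{Our Contributions}

We prove the main theorem of~\cite{ST26} in full, at a somewhat better scale. The dimensions $\sfat$ and $\Ldim$ are recalled in Section~\ref{sec:results}.

\begin{theorem}[Sharp dynamic Haussler lemma]\label{thm:main}
There is a universal constant $C\ge1$ such that the following hold for every $1\le p<\infty$.
\begin{enumerate}
\item[(i)] Let $T\ge1$ and $0<\varepsilon<1/2$. If $\varnothing\ne\mathcal F\subseteq[0,1]^{\mathcal X}$ has $d=\sfat_{\varepsilon/32}(\mathcal F)<\infty$, then $\Ndyn(\mathcal F,\varepsilon,T)\le(C/\varepsilon^p)^d$.
\item[(ii)] For each $d\ge1$ there is a countable binary class $\mathcal H_d$, depending only on $d$, with $\Ldim(\mathcal H_d)=\sfat_\gamma(\mathcal H_d)=d$ for all $0<\gamma\le1$, such that for $0<\varepsilon<1/4$,
\[
  \Ndyn(\mathcal H_d,\varepsilon,T)>\left(\frac1{4\varepsilon}\right)^{pd}\qquad(T\ge T_0(d,p,\varepsilon)).
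\]
Given $p$ and $\varepsilon$, the prefixes of one periodic sequence already force this many real-valued experts.
\item[(iii)] For every integer $d\ge0$ and $0<\varepsilon<1/4$,
\[
  \left(\frac1{4\varepsilon}\right)^{pd}\le
  \sup_{\substack{\mathcal X,\ T\ge1,\ \varnothing\ne\mathcal F\subseteq[0,1]^{\mathcal X}:\\ \sfat_{\varepsilon/32}(\mathcal F)\le d}}
  \Ndyn(\mathcal F,\varepsilon,T)\le\left(\frac C\varepsilon\right)^{pd}.
\]
\end{enumerate}
Parts (i) and (iii) also hold with $\varepsilon/4$ in place of $\varepsilon/32$.
\end{theorem}

\paragraph{Proof ideas.}
As in~\cite{ST26}, experts may update only on rounds in one of several small random pools, and every target must be learned accurately in most pools. We give each target a weight that grows with every mistake and halves with every update. We then bound the expected supremum of this weight over the class, one coin toss at a time (Lemma~\ref{lem:maximal}). At each toss, either the targets that suffer a mistake or the targets for which an update is unsafe form a class of smaller dimension. Both cases lead to Pascal's recurrence. No union bound over targets or their encodings is needed.

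Two further changes shorten the rest. Replacing real values by threshold questions turns an update schedule into a plain subset and removes the separate treatment of short horizons. A target also receives its own expert exactly when too few existing experts still serve it. It then has many candidates from the previous round by definition, and a greedy rule chooses among them.

\subsection{Historical Context and Related Work}

The closest work is~\cite{ST26}, which contains the only earlier proof of the theorem known to us. Table~\ref{tab:comparison} compares the two arguments.

\begin{table}[H]
\centering
\caption{Ingredients of the two upper-bound proofs.}\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{0.2\textwidth}p{0.45\textwidth}p{0.27\textwidth}@{}}
\toprule
Task & Shao and Tao~\cite{ST26} & This work\\
\midrule
Real values & Centers, signed schedules with repeated updates, a short-horizon case & Threshold questions\\
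Uniform accuracy & Partial error classes, completion rules, double sampling, a master in two regimes, tolerant replays, a joint disagreement bound & One induction (Lemma~\ref{lem:maximal})\\
Finding parents & Certificates, activation, an eligibility lemma & A stopping rule\\
Sharing parents & Random permutations, a load supermartingale & A greedy rule\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Ideas retained from Shao and Tao.}
We use none of their lemmas without proof, but the overall plan is theirs. We take from them the passage to a separated subclass, the logarithmic number of pools, and the parents with fewer than $d$ updates and preallocated children. The margin and double count in Lemma~\ref{lem:local}, the game argument in Lemma~\ref{lem:pools}, and the hyperplane packing in Section~\ref{sec:lower} are also theirs. A weight like ours appears in their joint disagreement bound, where it is applied to one fixed master code at a time.

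\paragraph{Exact and fractional covers.}
Our learner is Littlestone's standard optimal algorithm (SOA)~\cite{Lit88}, in the form suited to partial concepts~\cite{AHHM21}. Enumerating its update times is due to Ben-David, P\'al, and Shalev-Shwartz~\cite{BPS09}. Alon et al.~\cite{ABD21} restricted the updates to a random sample and obtained fractional covers. These were extended to real values in~\cite{BDR21} and, in a one-sided form, to multiclass problems in~\cite{AB26}. Our induction is modeled on the proof of the sequential Sauer--Shelah lemma~\cite{RST15}.

\paragraph{Thresholds and load balancing.}
Recovering a value by counting answers to threshold questions is a standard reduction; see, for example,~\cite{LL06}. Our greedy rule derandomizes the routing of~\cite{ST26} with an exponential potential, in the manner of~\cite{Rag88,AAF97}.

\section{Technical Overview}\label{sec:overview}

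The upper bound rests on a statement about predicting signs. Fix $\theta>0$. A \emph{question} is a pair $z=(x,s)\in\mathcal X\times\mathbb R$, and we write $h(z):=h(x)-s$. A question \emph{splits} two functions if one has value at least $\theta$ on it and the other has value at most $-\theta$. A class is \emph{separated} if any two distinct members are split by some question.

A \emph{sign expert} reads questions $z_1,\dots,z_n$ and gives answers $y_t\in\{-1,+1\}$, where $y_t$ is a function of $z_{1:t}$. It makes a \emph{mistake on $h$} in round $t$ if $y_th(z_t)\le-5\theta$.

\begin{proposition}[Global sign cover]\label{prop:core}
Let $d\ge1$ and $k\ge9$ be integers, let $R=2^k$, and let $n$ be a positive multiple of $dR$. Let $\varnothing\ne\mathcal H\subseteq[0,1]^{\mathcal X}$ be separated, with $\sfat_{2\theta}(\mathcal H)\le d$. There is a family of at most $(e^{15}R)^d$ sign experts such that, for every sequence of $n$ questions and every $h\in\mathcal H$, one of them makes at most $18n/R$ mistakes on $h$.
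\end{proposition}

To predict $h(x)$, we ask the questions $(x,s)$ for all $s$ in a fine grid and output the fraction of positive answers. Taking $R$ of order $\varepsilon^{-p}$ gives the $\ell_p$ bound (Section~\ref{sec:count}).

The proposition is proved in two stages. Section~\ref{sec:pools} selects $3k$ pools of $O(dR)$ rounds so that every target has an accurate schedule of at most $d$ updates in at least $2k$ pools. Keeping all schedules would cost $k(CR)^d$ experts. Section~\ref{sec:routing} keeps only the schedules with fewer than $d$ updates, called parents. A target that is running out of parents takes over a copy of one of at least $k$ of them. Spreading these requests cancels the factor $k$: up to factors $C^d$ and lower-order terms, the cost of the parents with $i$ updates is
\[
  \underbrace{kR^{i}}_{\text{parents}}\ \cdot\ \underbrace{R^{d-i}/k}_{\text{copies of each}}\ =\ R^d .
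\]

\section{Definitions and Main Results}\label{sec:results}

\begin{definition}[Sequential fat-shattering dimension]
A class $V\subseteq[0,1]^{\mathcal X}$ \emph{shatters at scale $\gamma>0$} a complete binary tree of depth $r$, with a question at each internal node, if every path $\sigma\in\{-1,+1\}^r$ has some $h\in V$ with $\sigma_ih(z_i)\ge\gamma/2$ for all $i\in[r]$. Here $z_1,\dots,z_r$ are the questions met along $\sigma$. The supremum of such depths is $\sfat_\gamma(V)$, and $\sfat_\gamma(\varnothing)=-1$.
\end{definition}

This dimension cannot increase when $V$ shrinks or $\gamma$ grows. For a binary class, $\Ldim$ is defined with an instance $x_i$ at each node and the requirement $h(x_i)=(1+\sigma_i)/2$. It equals $\sfat_\gamma$ for $0<\gamma\le1$: thresholds $1/2$ give one inequality, and the other holds because a positive gap forces the labels $0$ and $1$.

\begin{theorem}[Upper bound]\label{thm:upper}
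Let $1\le p<\infty$, $0<\varepsilon<1/2$, and $T\ge1$. If $\varnothing\ne\mathcal F\subseteq[0,1]^{\mathcal X}$ satisfies $\sfat_{\varepsilon/4}(\mathcal F)\le d$ for an integer $d\ge0$, then $\Ndyn(\mathcal F,\varepsilon,T)\le(608e^{15}/\varepsilon^p)^d$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge1$, let $\mathbb K$ be the algebraic closure of $\mathbb F_2$, and let $\mathcal H_d$ consist of the indicators of the proper affine subspaces of $\mathbb K^d$, including the empty set. Then $\mathcal H_d$ has all the properties in Theorem~\ref{thm:main}(ii).
\end{theorem}

These two results imply Theorem~\ref{thm:main} at both scales. Part (i) follows from $\sfat_{\varepsilon/4}\le\sfat_{\varepsilon/32}$. Part (iii) follows from (i), (ii), and $C\le C^p$; its lower bound is trivial when $d=0$.

\section{Update Schedules and Multi-Pool Accuracy}\label{sec:pools}

Until Proposition~\ref{prop:core} is proved, we fix its data and put
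\[
  \beta=\frac{dR}{n}\le1,\qquad \lambda=1+\frac\beta2,\qquad m=3dR,\qquad b=\frac{18n}{R},\qquad B=e^{6d}.
\]
Note that $b$ is a positive integer. For $u>0$ let $Q_r(N,u)=\sum_{i=0}^r\binom Niu^i$, so that $Q_{-1}=0$. For $r\ge0$ we have $Q_r(0,u)=1$ and
\begin{align}
  Q_r(N,u)&=Q_r(N-1,u)+uQ_{r-1}(N-1,u)\qquad(N\ge1),\label{eq:pascal}\\
  Q_r(N,u)&\le R^r(1+u/R)^N\le R^re^{uN/R}.\label{eq:Q}
\end{align}

\subsection{Rank-Decreasing Updates}

The \emph{rank} of $V\subseteq\mathcal H$ is $\sfat_{2\theta}(V)$. The two \emph{sides} of $V$ at a question $z$ are
\[
  V_z^{y}=\{h\in V:yh(z)\ge\theta\},\qquad y\in\{-1,+1\}.
\]

\begin{lemma}[Rank drop and packing]\label{lem:rank}
Let $V\subseteq\mathcal H$ have rank at most $r$.
\begin{enumerate}
\item[(a)] If $r\ge0$, then at every question some side of $V$ has rank at most $r-1$.
\item[(b)] If any two distinct members of $V$ are split by one of $N$ given questions, then $|V|\le Q_r(N,1)$.
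\end{enumerate}
\end{lemma}
\begin{proof}
(a) Otherwise each side shatters a tree of depth $r$. Joining these trees under the given question produces a tree of depth $r+1$ shattered by $V$.

(b) This is clear if $r=-1$ or $N=0$. Otherwise let $V'$ be a side of rank at most $r-1$ at the last question. A pair split by that question has exactly one member in $V'$. Hence the other $N-1$ questions split all pairs within $V\setminus V'$ and all pairs within $V'$. Induction on $N$ and~\eqref{eq:pascal} finish the proof.
\end{proof}

Since $\mathcal H$ is separated, part (a) shows that a subclass of rank zero has only one member.

For each $V$ and $z$, fix a sign $y=\soa(V,z)$ that maximizes the rank of $V_z^y$. Given questions $z_{1:n}$, a \emph{schedule} $U\subseteq[n]$ is run as follows. Its \emph{version space} starts as $V=\mathcal H$. In round $t$ it answers $y_t=\soa(V,z_t)$. If $t\in U$, it then \emph{updates}, replacing $V$ by $V_{z_t}^{-y_t}$. By Lemma~\ref{lem:rank}(a), every update of a nonempty version space lowers its rank.

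An update in round $t$ is \emph{safe for $h$} if $y_th(z_t)\le-3\theta$, and a schedule is safe for $h$ if all its updates are. Such a schedule never removes $h$ from its version space, so it has size at most $d$. The empty schedule is always safe. Let $\err(U,h)$ be the number of mistakes that the run of $U$ makes on $h$.

\subsection{A Maximal Inequality}

For each round $t\in[n]$ and each $j\in[3k]$, toss an independent coin with heads probability $\beta$, and put $t$ in the \emph{pool} $S_j$ on heads. The question $z_t$ may be any function of the coins of earlier rounds. Define the weight
\[
  Z(h)=\prod_{j=1}^{3k}\ \min_{\substack{U\subseteq S_j\\ U\text{ safe for }h}}\lambda^{\err(U,h)}\,2^{-|U|}.
\]
The probability space is finite, so suprema over $h$ raise no measurability issue.

\begin{lemma}[Maximal inequality]\label{lem:maximal}
We have $\mathbb E\sup_{h\in\mathcal H}Z(h)\le Q_d(3kn,\beta)$.
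\end{lemma}
\begin{proof}
Call the $3kn$ pairs $(t,j)$ \emph{steps}, and order them lexicographically. Fix the outcomes of the coins at all but the last $N$ steps, and fix any tuple $\mathbf V=(V_1,\dots,V_{3k})$ of subclasses of $\mathcal H$. Define $Z_N^{\mathbf V}(h)$ like $Z(h)$, except that the runs in pool $j$ start from $V_j$ and play only the rounds $t$ for which $(t,j)$ is among the last $N$ steps. We prove by induction on $N$ that, for all such choices,
\begin{equation}\label{eq:induction}
  \mathbb E\sup_{h\in W}Z_N^{\mathbf V}(h)\le Q_r(N,\beta)
  \qquad\text{for every }W\subseteq\mathcal H\text{ of rank at most }r.
\end{equation}
The expectation is over the last $N$ coins, and an empty supremum is zero. The lemma is the case $N=3kn$, $r=d$, and $W=V_1=\dots=V_{3k}=\mathcal H$.

The cases $r=-1$ and $N=0$ are immediate. Otherwise let $(t,j)$ be the first remaining step. The question $z_t=(x,s)$ and the answer $y=\soa(V_j,z_t)$ are already determined, and so are the disjoint sets
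\[
  W_1=\{h\in W:yh(z_t)\le-5\theta\},\qquad W_0=\{h\in W:yh(z_t)\ge-3\theta\}.
\]
These are the two sides of $W$ at the question $(x,s-4y\theta)$, so one of them has rank at most $r-1$.

Let $\mathbf V'$ be $\mathbf V$ with $V_j$ updated at $z_t$. Write $X=Z_N^{\mathbf V}$, $Y=Z_{N-1}^{\mathbf V}$, and $Y'=Z_{N-1}^{\mathbf V'}$. The induction hypothesis applies to both $Y$ and $Y'$ after either outcome of the current coin. For $h\in W$, the current answer is a mistake exactly when $h\in W_1$. Declining to update is always allowed, and on heads an update is allowed and safe if $h\notin W_0$. Therefore
\[
  X(h)\le\lambda^{\mathbf 1\{h\in W_1\}}Y(h)\quad\text{always},\qquad
  X(h)\le\tfrac\lambda2\,Y'(h)\quad\text{on heads, if }h\notin W_0 .
\]

\emph{Case 1: $W_1$ has rank at most $r-1$.} Whatever the coin shows,
\[
  \sup_WX\le\sup_WY+\tfrac\beta2\sup_{W_1}Y.
\]
Taking expectations gives $\mathbb E\sup_WX\le Q_r(N-1,\beta)+\frac\beta2Q_{r-1}(N-1,\beta)$.

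\emph{Case 2: $W_0$ has rank at most $r-1$.} Now we use
\[
  \sup_WX\le\lambda\sup_WY\quad\text{on tails},\qquad
  \sup_WX\le\tfrac\lambda2\sup_WY'+\sup_{W_0}Y\quad\text{on heads}.
\]
Since $(1-\beta)\lambda+\beta\lambda/2=1-\beta^2/4\le1$, we get $\mathbb E\sup_WX\le Q_r(N-1,\beta)+\beta Q_{r-1}(N-1,\beta)$.

In both cases~\eqref{eq:pascal} yields~\eqref{eq:induction}.
\end{proof}

\subsection{Deterministic Pools}

Call pool $j$ \emph{good for $h$} if some schedule $U\subseteq S_j$ is safe for $h$ and has $\err(U,h)<b$.

\begin{lemma}[Simultaneous accuracy]\label{lem:pools}
There is a deterministic rule that decides from $z_{1:t}$ which of the pools $S_1,\dots,S_{3k}$ contain $t$, with the following property. On every question sequence, each pool has size at most $m$, and each $h\in\mathcal H$ has at least $2k$ good pools.
\end{lemma}
\begin{proof}
Consider the $n$-round game of perfect information in which an adversary names $z_t$ and a sampler then chooses the pools that contain $t$. The sampler wins if the stated property holds at the end. The game has bounded length, so by backward induction one player has a deterministic winning strategy. It therefore suffices to show that the coin tosses above beat each deterministic adversary with positive probability.

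We have $\mathbb E\,2^{|S_j|}=(1+\beta)^n\le e^{dR}$. By Markov's inequality, some pool has size greater than $m=3dR$ with probability at most $3k(e/8)^{dR}\le3k2^{-R}<1/2$. Next, Lemma~\ref{lem:maximal} and~\eqref{eq:Q} give
\[
  \mathbb E\sup_hZ(h)\le R^de^{3kd}=(2e^3)^{kd}<\tfrac12\,2^{6kd}.
\]
So with positive probability all pools have size at most $m$ and $Z(h)\le2^{6kd}$ for all $h$.

On this event fix $h$, and let $L$ be the total number of mistakes of the $3k$ schedules attaining the minima in $Z(h)$. Each has size at most $d$, and $\lambda\ge2^{\beta/2}$. Hence $2^{\beta L/2-3kd}\le2^{6kd}$, that is, $L\le18kd/\beta=kb$. At most $k$ of these schedules can therefore make $b$ or more mistakes.
\end{proof}

We fix this rule. The remainder of the construction is deterministic.

\section{Exposed Targets and Greedy Routing}\label{sec:routing}

\subsection{Parents and Local Counting}

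A \emph{parent} is a pair $(j,I)$ with $j\in[3k]$, $I\subseteq[m]$, and $|I|<d$; its \emph{depth} is $|I|$. It acts as the sign expert that runs the SOA as above and updates at the $a$th element of $S_j$ for each $a\in I$, if that element exists.

\begin{definition}[Service and exposure]
A parent $(j,I)$ \emph{serves} $h\in\mathcal H$ at time $t\in\{0,\dots,n\}$ if, after $t$ rounds, it has performed all $|I|$ updates, its version space contains $h$, and it has made fewer than $b$ mistakes on $h$. The target $h$ becomes \emph{exposed} at the first time, if any, at which fewer than $k$ parents serve it.
\end{definition}

The $3k$ parents of depth zero serve every target at time $0$. Thus a target can become exposed only at a time $t\ge1$, and at least $k$ parents served it at time $t-1$.

\begin{lemma}[Local exposure bound]\label{lem:local}
On every question sequence, a subclass $V\subseteq\mathcal H$ of rank at most $r$ contains at most $3BR^r$ targets that ever become exposed.
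\end{lemma}
\begin{proof}
Let $A_j$ be the set of $h\in V$ that have a safe schedule of size exactly $d$ inside $S_j$. The final version space of this schedule contains $h$ and has rank zero, so it equals $\{h\}$. Every $h'\in\mathcal H\setminus\{h\}$ is therefore removed in some round $t\in S_j$. In that round,
\[
  y_th(z_t)\le-3\theta\qquad\text{and}\qquad y_th'(z_t)>-\theta .
\]
If $z_t=(x,s)$, then the question $(x,s-2y_t\theta)$ splits $h$ and $h'$. So all pairs in $A_j$ are split by the at most $2m$ questions obtained from those of $S_j$ by shifting the threshold by $\pm2\theta$. Lemma~\ref{lem:rank}(b) and~\eqref{eq:Q} give $|A_j|\le Q_r(2m,1)\le BR^r$.

Now let $h\in V$ become exposed at time $t$. Suppose that pool $j$ is good for $h$ and $h\notin A_j$. The schedule $U$ witnessing goodness then has $|U|<d$. Let $I\subseteq[m]$ be the set of positions of $U\cap[t]$ within $S_j$. The parent $(j,I)$ coincides with the run of $U$ through round $t$, so it serves $h$ at time $t$. Since $h$ is exposed, there are fewer than $k$ such pools. But at least $2k$ pools are good for $h$, so $h$ lies in more than $k$ of the sets $A_j$. The number of exposed members of $V$ is thus at most $\frac1k\sum_{j=1}^{3k}|A_j|\le3BR^r$.
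\end{proof}

\subsection{Load Balancing}

Let $P$ be the number of parents.

\begin{lemma}[Greedy routing]\label{lem:greedy}
Suppose that finitely many requests arrive one at a time, each with a list of at least $k$ distinct parents. A deterministic online rule assigns each request to a parent on its list so that a parent appearing on $N_v$ lists receives at most $\log_2P+2N_v/k$ requests.
\end{lemma}
\begin{proof}
Let $N_v$ and $L_v$ count the lists containing $v$ and the requests assigned to $v$ so far. Give $v$ the potential $2^{L_v}(1+1/k)^{-N_v}$, and assign each request to a listed parent of least potential, breaking ties in a fixed order. If the listed parents have total potential $\Phi$ before the request, then afterwards they have at most $(\Phi+\Phi/k)/(1+1/k)=\Phi$. The sum of all potentials therefore never exceeds its initial value $P$. Hence $L_v\le\log_2P+N_v\log_2(1+1/k)\le\log_2P+2N_v/k$.
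\end{proof}

\section{Expert Counting and the Main Upper Bound}\label{sec:count}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Our family consists of
\[
  c_i=\bigl\lfloor\log_2(2P)+6BR^{d-i}/k\bigr\rfloor
\]
copies of each parent of depth $i$. A copy gives the same answers as its parent until it is handed to a target $h$. In all later rounds it answers a sign $y$ with $yh(z)\ge0$, and so makes no further mistakes on $h$.

At the end of round $t$, each target that has just become exposed issues a request listing the parents that served it at time $t-1$. By Lemma~\ref{lem:local} there are finitely many such targets. We take them in a fixed total order of $\mathcal H$, route their requests by Lemma~\ref{lem:greedy}, and hand each target the first unused copy of the chosen parent. These decisions depend only on $z_{1:t}$, so every copy is a sign expert.

\emph{There are enough copies.} A parent of depth $i$ is listed only by exposed members of its final version space, which has rank at most $d-i$. By Lemma~\ref{lem:local} it appears on at most $3BR^{d-i}$ lists. By Lemma~\ref{lem:greedy} it receives at most $c_i-1$ requests. So every request is met, and one copy of each parent is never handed over.

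\emph{Every target is covered.} If $h$ is never exposed, some parent serves it at time $n$, and an unused copy of that parent makes fewer than $b$ mistakes on $h$. If $h$ becomes exposed at time $t$, its copy makes at most $b-1$ mistakes before round $t$, at most one in round $t$, and none afterwards.

\emph{The family is small.} By~\eqref{eq:Q}, there are at most $3kBR^i$ parents of depth $i$, and $P\le3kBR^{d-1}$. Since $k\ge9$, we have $6k^2\le R$ and $B\le R^d$. It follows that $2P\le R^{2d}$ and $P\log_2(2P)\le6k^2dBR^{d-1}\le dBR^d$. The number of experts is at most
\[
  P\log_2(2P)+\sum_{i=0}^{d-1}3kBR^i\cdot\frac{6BR^{d-i}}{k}\le19dB^2R^d\le(e^{15}R)^d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\theta=\varepsilon/8$. By Zorn's lemma, $\mathcal F$ has a maximal separated subclass $\mathcal H$, and $\sfat_{2\theta}(\mathcal H)\le d$. Two functions that differ by at least $2\theta$ at some instance are split by a question. Maximality therefore gives, for each $f\in\mathcal F$, some $h\in\mathcal H$ with $|f-h|<2\theta$ everywhere. If $d=0$, then $\mathcal H$ has one member, and predicting its values covers $\mathcal F$.

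Let $d\ge1$. Take the power of two $R$ with $304/\varepsilon^p\le R<608/\varepsilon^p$, so that $R\ge2^9$. Put $M=dR$ and apply Proposition~\ref{prop:core} with $n=MT$. Each sign expert defines a causal expert $g$: on receiving $x_t$, feed it the $M$ questions $(x_t,i/M)$, $i\in[M]$, and let $g_t$ be the fraction of them answered $+1$. This gives at most $(608e^{15}/\varepsilon^p)^d$ causal experts.

Fix $x_{1:T}$ and $f$, take $h$ as above, and choose a sign expert with at most $18n/R$ mistakes on $h$. Let $e_t$ be the fraction of the questions about $x_t$ on which it makes a mistake, so that $\frac1T\sum_te_t\le18/R$. Apart from mistakes, it answers $+1$ when $i/M\le h(x_t)-5\theta$ and $-1$ when $i/M\ge h(x_t)+5\theta$. Hence $|g_t-h(x_t)|\le5\theta+1/M+e_t$, and
\[
  |g_t-f(x_t)|\le a+\frac1R+e_t,\qquad\text{where }a=7\theta=\frac{7\varepsilon}8<\frac12 .
\]
For $w\in[0,1]$ we have $w^p\le a^p+2\max\{w-a,0\}$, because the chord of the convex function $w^p$ over $[a,1]$ has slope at most $2$. Consequently,
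\[
  \frac1T\sum_{t=1}^T|g_t-f(x_t)|^p\le a^p+\frac{38}{R}\le\frac78\varepsilon^p+\frac18\varepsilon^p=\varepsilon^p.\qedhere
\]
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

We use the hyperplane packing of~\cite{ST26}. The field $\mathbb K$ contains $\mathbb F_q$ for every power of two $q\ge2$, so one space accommodates all accuracies.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The class $\mathcal H_d$ is countable, since $\mathbb K$ is countable and each subspace is the affine hull of a finite set. Any subset of $d$ affinely independent points is cut out by its own hull, so $\Ldim(\mathcal H_d)\ge d$.

Suppose that a tree of depth $d+1$ were shattered. Descend it, choosing label $0$ when the current point lies in the hull of the points labeled $1$ so far, and label $1$ otherwise. A subspace realizing this path contains these hulls, so label $0$ is never chosen. The subspace then contains $d+1$ affinely independent points and is not proper, a contradiction. Thus $\Ldim(\mathcal H_d)=d$, and $\sfat_\gamma(\mathcal H_d)=d$ for $0<\gamma\le1$.

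Fix $p$ and $0<\varepsilon<1/4$. As $(2\varepsilon)^{-p}>2$, there is a power of two $q\ge2$ with $q<(2\varepsilon)^{-p}\le2q$. Let the instance sequence cycle through the points of $\mathbb F_q^d$. Consider the empty set together with the $q^d$ hyperplanes
\[
  \{u\in\mathbb K^d:u_d=a_0+a_1u_1+\dots+a_{d-1}u_{d-1}\},\qquad a_0,\dots,a_{d-1}\in\mathbb F_q .
\]
Each hyperplane contains a fraction $1/q$ of $\mathbb F_q^d$, and two distinct ones share a fraction at most $1/q^2$. Any two of these $q^d+1$ indicators therefore differ on a fraction at least
\[
  \min\left\{\frac1q,\ \frac2q-\frac2{q^2}\right\}=\frac1q>(2\varepsilon)^p
\]
of each period. The inequality is strict, so on every sufficiently long prefix their pairwise normalized $\ell_p$ distances exceed $2\varepsilon$. By the triangle inequality, no real vector is within $\varepsilon$ of two of them. Covering such a prefix takes at least $q^d+1$ experts, and $q\ge\frac12(2\varepsilon)^{-p}\ge(4\varepsilon)^{-p}$.
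\end{proof}

\section*{AI Disclosure}
This paper, including its proofs, was written by an AI system.

\end{document}
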